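# On the Instability of Price Competition Among Energy Storage Firms Under an Arbitrary Net Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage firms that bid to absorb surplus renewable energy may never settle on a price. Navon, Belikov, Orda and Levron gave a sufficient condition for this with two firms, one period of surplus, quadratic generation cost and restricted initial bids. We study their model of lossless, energy-limited storage with any number of firms, any feasible net load and any differentiable strictly convex cost, under standard tie-breaking rules. Our main result is that one explicit ratio $\rho\in[0,1]$ decides whether price swings grow with the price cap. If $0<\rho<1$ and the cap exceeds an explicit threshold, there is no pure equilibrium, and every best-response process has swings proportional to the cap. If $\rho\in\{0,1\}$, the long-run swings are bounded independently of the cap. A second ratio identifies markets that remain unstable under very low caps and fine bid grids. For a net load with one valley and one peak, we find the critical cap in the limit of a fine grid. With two valleys and two peaks, deciding whether a pure equilibrium exists is NP-hard.

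## I. Introduction

Power systems with much wind and solar generation rely on storage whenever the net load falls below the minimal output of conventional plants. In these hours the system operator must buy storage service, and the firms that sell it gain market power. A regulator therefore needs to know when their bids settle, and whether a price cap helps.

Many studies model storage competition in quantities, where pure equilibria exist under suitable assumptions [2], [3]. The authors of [1] instead let firms bid prices, and show that best responses can loop forever. Their theorem concerns two firms and one period of excess generation. It requires each firm to be pivotal, that is, indispensable for absorbing the excess. It also requires a high initial bid and involves an unspecified constant. It gives no converse and does not exclude an equilibrium elsewhere. The stabilizing effect of a cap is supported there by simulation.

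The loop in [1] is an Edgeworth cycle [4], and its single-period theory is well developed. Equilibria under capacity constraints are analyzed in [5] for two firms and in [6] for more. Iterated dominance is studied in [7], and myopic improvements in [8]. For pay-as-bid energy auctions, the authors of [9] bound the support of mixed equilibria and describe the best-response cycle informally. Uncertain demand is known to destroy pure equilibria [10] and to create price tiers [11]. Closest in subject, the authors of [12] study price and capacity competition among storage firms that serve a random energy imbalance.

In the game of [1], however, the operator chooses when and how deeply to cycle each unit. With several cycles, a firm's sales can depend on the values of its rivals' bids as well as their order. In general the game is therefore not a single-period market with a fixed demand curve. This paper treats the general game, and its contributions are as follows.

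- We extend the instability theorem to any number of firms, any feasible net load, any differentiable strictly convex cost, any initial bids and asynchronous updates. One pivotal firm suffices, provided that $\rho<1$. For caps above an explicit threshold we exclude all pure equilibria and bound the swings from below, and we prove a converse (Theorem 1).
- We classify behavior under very low caps and fine grids, apart from one boundary case. Some markets remain unstable (Theorem 2).
- For single-cycle net loads and fine grids, we find the critical cap and the range of the bids. Below this cap all bids approach the clearing price, barring a tie in profits (Theorem 3).
- We show that deciding whether a pure equilibrium exists is NP-hard already with two cycles (Theorem 4).

Section II states the model and Section III contains the analysis. Section IV gives examples, and Section V concludes.

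## II. Problem Formulation

### A. System Model

We use the model of [1], with time slots $k=0,\dots,K-1$ of unit length. Write $x^+=\max\{x,0\}$.

- **Net load.** The net load $p_{L,k}$ is an arbitrary known signal.
- **Conventional plants.** Their output $p_{g,k}$ must be at least $p_{g,\min}$, and its cost $c_g$ is differentiable and strictly convex. The excess generation is $w_k=p_{g,\min}-p_{L,k}$, which may have either sign.
- **Storage.** There are $M\ge2$ firms with capacities $e_1\ge\dots\ge e_M>0$ and total capacity $E$. A *schedule* of firm $m$ is a vector $(p_{m,k})_k$ whose partial sums lie in $[0,e_m]$ and whose total is zero. Its *throughput* is $q_m=\sum_k p_{m,k}^+\le Ke_m/2$, and its *utilization* is $q_m/e_m$.

A *dispatch* consists of one schedule per firm, and its *aggregate* is $z_k=\sum_m p_{m,k}$. For a set $T$ of firms, $e(T)$ and $q(T)$ denote total capacity and total throughput.

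### B. Power System Operator Optimization Problem

Given bids $c_1,\dots,c_M$, the operator chooses a dispatch that solves

$$\min\ \sum_k c_g(p_{L,k}+z_k)+\sum_m c_mq_m\qquad\text{s.t.}\quad z_k\ge w_k\ \text{ for all }k. \tag{1}$$

We assume that (1) is feasible. By strict convexity the optimal aggregate is unique. Since the feasible set is compact, this aggregate is continuous in $c\in\mathbb R_+^M$.

### C. Game Model

Firm $m$ chooses $c_m\in\{\delta,2\delta,\dots,c_{\max}\}$ and earns $J_m=c_mq_m$, where $q_m$ is determined by (1). An *equilibrium* always means a pure Nash equilibrium of this game.

A *run* starts from arbitrary bids, and every firm revises its bid infinitely often. At each revision the firm best responds to bids that its rivals held at earlier times, and these times tend to infinity. Alternating, simultaneous and delayed updates are all included.

## III. Formal Analysis

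### A. Definitions

- For $v\in\mathbb R^K$ and $s\ge0$, let
$$U_v(s)=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{k\in I}v_k-s\Big),$$
where $\mathcal I$ ranges over families of disjoint time intervals, including the empty family. This function is nonnegative, nonincreasing and convex. Also, $U_v(0)=\sum_kv_k^+$ and $|U_v-U_{v'}|\le\|v-v'\|_1$.

- We write $U=U_w$ and define
$$E_{m,\min}=U(E-e_m),\qquad E_{m,\max}=U(0)-U(e_m),\qquad \rho=\frac{E_{1,\min}}{E_{1,\max}},$$
with $\rho=0$ if $E_{1,\min}=0$. Firm $m$ is *pivotal* if $E_{m,\min}>0$.

- Let $\sigma=c_g'(\max_kp_{L,k})-c_g'(p_{g,\min})$. Feasibility gives $\sum_kw_k\le0$, so $\sigma\ge0$. Let $\tau$ be the least multiple of $\delta$ greater than $\sigma$, and put
$$\theta_0=\delta E/e_M,\qquad \theta=2M\tau E/e_M .$$

- The *gap* of a nonempty set $T$ of firms is its lowest bid minus the highest bid outside $T$. The latter is taken as $0$ if $T$ contains all firms.

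- To *pool* a set of firms is to give each its capacity share of their combined schedule. Pooling preserves feasibility and the aggregate. It leaves each member with utilization at most the former value of $q(T)/e(T)$.

- In a run, $C_m$ is the set of bids that firm $m$ holds infinitely often. We call these bids *recurrent*. The lowest and highest recurrent bids over all firms are $\underline c$ and $\bar c$. The *swing* of firm $m$ is $\max C_m-\min C_m$, and $\Omega$ is the sum of all swings.

Lemma 1 below gives $U(E)=0$, so convexity yields

$$\frac{E_{m,\min}}{e_m}\le\frac{E_{1,\min}}{e_1}\le\frac{U(0)}{E}\le\frac{E_{1,\max}}{e_1}\le\frac{E_{m,\max}}{e_m}. \tag{2}$$

Thus $0\le\rho\le1$ and $E_{m,\min}\le\rho E_{m,\max}$. We have $\rho>0$ exactly when some firm is pivotal, and $\rho=1$ exactly when $U$ is affine and nonzero on $[0,E]$.

If the excess occurs in a single period and totals $E_{absorb}$, then $U(s)=(E_{absorb}-s)^+$. In that case $E_{m,\min}$ and $E_{m,\max}$ are the quantities of [1].

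### B. Assumptions

- **(A1)** The operator selects one optimal dispatch for each bid vector. There is a fixed ranking of the firms such that, among equal bidders, an earlier firm never has higher utilization than a later one.
- **(A2)** In a run, a firm whose bids would all earn zero bids $\delta$.

The *pro rata* rule, which pools equal bidders, satisfies (A1). So does the equal-split rule of [1], extended by minimizing $\sum_mq_m^2$ over optimal dispatches. Indeed, suppose $c_i=c_j$, $e_i\ge e_j$ and $q_i/e_i>q_j/e_j$. Pooling $i$ and $j$ then stays optimal and lowers $q_i^2+q_j^2$.

Assumption (A2) is weaker than the lowest-bid convention of [1], and is used only in part (a) of Theorems 1–3. Their other parts therefore also apply to the constant run at an equilibrium. Hence, whenever these parts force $\Omega>0$, no equilibrium exists and no run converges.

After finite time all bids in a run are recurrent. This gives the following property, which is the idea behind point rationalizability [13].

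**(R)** Every $b\in C_m$ is chosen by firm $m$ as a best response to some profile in $\prod_{j\ne m}C_j$.

### C. Instability Theorem

Lemmas 1–3 describe the operator's response, and Lemma 4 analyzes the highest bidder of a run. We say that a dispatch *covers* $v$ if its aggregate is at least $v$ in every slot. The layered dispatch in Lemma 1 follows the shallow-segment-first policy used for battery aging in [14].

**Lemma 1.** *Suppose that some dispatch covers $v$.*

*(i) Every dispatch that covers $v$ has $q(T)\ge U_v(E-e(T))$ for every set $T$. In particular, $U_v(E)=0$.*

*(ii) For every ordering of the firms there is a "layered" dispatch that covers $v$, has aggregate at most $v^+$, and attains equality in (i) for every final segment $T$ of the ordering.*

*Proof.* (i) During an interval $I$, the firms outside $T$ absorb at most $E-e(T)$ in net terms. So the firms in $T$ charge at least $\sum_{k\in I}v_k-(E-e(T))$. Sum this over disjoint intervals.

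(ii) For $0\le s\le E$, define
$$y^s_0=0,\qquad y^s_{k+1}=\min\{s,(y^s_k+v_k)^+\}.$$
By induction on $k$, both $y^s_k$ and $s-y^s_k$ are nondecreasing in $s$. The increment of $y^s$ is $\min\{v_k,s-y^s_k\}$ if $v_k\ge0$, and $-\min\{-v_k,y^s_k\}$ otherwise. Hence, for $s<t$, the difference $y^t-y^s$ stays in $[0,t-s]$ and can rise only when $v_k>0$. It can fall only when $v_k<0$.

Let $o^s_k=(y^s_k+v_k-s)^+$ be the overflow. Cut the horizon at the times when $y^s=0$. In each piece that contains an overflow, let $I$ run from the first slot to the last overflow. On $I$ the truncation at zero does not act, and the level goes from $0$ to $s$. The overflow in the piece is therefore $\sum_{k\in I}v_k-s$, and so
$$\sum_ko^s_k\le U_v(s).$$

In particular $y^E$ never overflows, and its increments lie between $v_k$ and $v_k^+$. Also $y^E_K=0$. Otherwise, with $j$ the last time at which $y^E_j=0$, we would have $\sum_{k\ge j}v_k=y^E_K>0$. This is impossible, because every aggregate satisfies $\sum_{k\ge j}z_k\le0$.

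Give firm $m$ the stored energy $y^{s+e_m}-y^s$, where $s$ is the capacity that precedes it in the ordering. This dispatch covers $v$ and has aggregate at most $v^+$. A final segment preceded by capacity $s$ charges $\sum_k(o^s_k-o^E_k)\le U_v(s)$ in total. Equality follows from (i). ∎

**Lemma 2.** *Consider an optimal dispatch with aggregate $z$, and order the firms by nondecreasing bids, breaking ties in any way.*

*(i) The layered dispatch for $z$ is also optimal. In the given dispatch, every set $T$ with positive gap has $q(T)=U_z(E-e(T))$.*

*(ii) Every set $T$ with gap greater than $\sigma$ has $q(T)=U(E-e(T))$.*

*Proof.* Let $T_1,\dots,T_M$ be the final segments and $\gamma_l\ge0$ their gaps. Every set with positive gap is one of them, and
$$\sum_mc_mq_m=\sum_l\gamma_l\,q(T_l). \tag{3}$$

(i) The layered dispatch for $z$ has aggregate exactly $z$, since its aggregate is at least $z$ and both sum to zero. By Lemma 1 it minimizes every term of (3) among dispatches with this aggregate. Both claims follow.

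(ii) We represent dispatches as network flows. A source sends $p_{g,k}\ge p_{g,\min}$ to a node $k$ with demand $p_{L,k}$. Node $k$ is joined to each node $(m,k)$ by a charging arc of cost $c_m$ and a free discharging arc. Arcs $(m,k)\to(m,k+1)$ carry the stored energy and have capacity $e_m$. Canceling simultaneous charge and discharge turns any feasible flow into a dispatch that covers $w$, without increasing any charging flow.

Subtract the optimal flow from the flow of the layered dispatch for $w$. By the flow decomposition theorem [15], this circulation is a positive combination of simple cycles that agree with it in sign on every arc. A small amount of any such cycle can be added to the optimal flow, or subtracted from the layered flow, without losing feasibility.

For one such cycle, let the integer $n_l$ be its net flow on the charging arcs of $T_l$. The layered flow minimizes the charging of every $T_l$, so $n_l\le0$ for all $l$. Suppose that $q(T)>U(E-e(T))$, where $T=T_l$. Then some cycle has $n_l\le-1$. By (3), adding it lowers the bid cost at a rate of at least $\gamma_l>\sigma$.

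This cycle visits the source at most once. So it either leaves generation unchanged, or raises it in one slot and lowers it in another. Where it raises generation, the optimal output is below the layered output, which is at most $p_{L,k}+w_k^+\le\max_jp_{L,j}$. Where it lowers generation, the output is at least $p_{g,\min}$. The generation cost thus rises at a rate of at most $\sigma$. The total cost falls, which is a contradiction. ∎

**Lemma 3.** *The following hold for all optimal dispatches.*

*(i) Lowering a firm's bid never lowers its throughput.*

*(ii) If $c_i<c_j$, then $q_i/e_i\ge q_j/e_j$.*

*(iii) Always $q_m\ge E_{m,\min}$. Fix the rivals' bids and an admissible bid $b\ge2M\tau$. Some admissible bid in $(b-2M\tau,b)$ gives $q_m=U(A)-U(A+e_m)$, where $A$ is the capacity of the rivals below that bid. Consequently $q_m\le E_{m,\max}$ at the bid $b$.*

*Proof.* (i) Add the optimality inequalities for the two bid vectors.

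(ii) Pooling $i$ and $j$ cannot lower the cost, so
$$c_iq_i+c_jq_j\le(q_i+q_j)\frac{c_ie_i+c_je_j}{e_i+e_j}.$$
This is equivalent to $(c_j-c_i)(q_je_i-q_ie_j)\le0$.

(iii) The first claim is Lemma 1(i). Consider the $M$ bids $b-\tau,b-3\tau,\dots,b-(2M-1)\tau$, all of which are at least $\tau$. Each rival is at distance less than $\tau$ from at most one of them. So one of them is at distance at least $\tau$ from all rivals. At this bid, apply Lemma 2(ii) to the set of dearer rivals, with and without $m$, and subtract. The last claim follows from (i) and the convexity of $U$. ∎

Call a nonempty set $G$ of firms a *lower group* of a run if its highest recurrent bid $b$ is below the lowest recurrent bid $b'$ of the other firms. The set of all firms is a lower group, with $b=\bar c$ and $b'=\infty$.

**Lemma 4.** *Let $G$ be a lower group and $S=e(G)$. There are a firm $m\in G$ and a profile of recurrent bids at which $m$ chooses $b$, such that its throughput $q_m$ and the aggregate $z$ satisfy:*

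*(i) $(b-\theta_0)\,q_m\le b\,[U_z(S-e_m)-U_z(S)]$;*

*(ii) $(b-\theta)\,q_m\le b\,[U(S-e_m)-U(S)]$, provided that $b'-b\ge\tau$.*

*Proof.* Among the firms with $b\in C_j$, let $m$ be the first in the ranking of (A1), and take the profile given by (R). By (A1) and Lemma 3(ii), no firm in $G$ has lower utilization than $m$.

Put $V=U_z-U_z(S)$ and $d=\delta$ in case (i). Put $V=U-U(S)$ and $d=2M\tau$ in case (ii). We must show that
$$(b-dE/e_M)\,q_m\le b\,V(S-e_m),$$
and we may assume $b>dE/e_M$.

We first find a set $T$ with $m\in T\subseteq G$ that has two properties, where $A=S-e(T)$. First, $q(T)=V(A)$. Second, some bid of at least $b-d$ gives $m$ a throughput of at least $V(A)-V(A+e_m)$.

In case (i), let $T$ be the set of firms that bid $b$. Lemma 2(i) gives $q(T)=V(A)$. The layered dispatch with $m$ first among $T$ is optimal and gives $m$ the throughput $V(A)-V(A+e_m)$. By Lemma 3(i), the bid $b-\delta$ gives at least as much.

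In case (ii), sort $0$ and the bids of $G$. The consecutive differences number at most $M$ and sum to $b>2M\tau$, so one of them is at least $2\tau$. Let $T$ consist of the firms of $G$ above the highest such difference. Lemma 2(ii) gives $q(T)=V(A)$. The bid that is $\tau$ below the lowest bid in $T$ is at least $b-d$. By Lemma 2(ii) again, it gives $m$ the throughput $V(A)-V(A+e_m)$.

If $T=\{m\}$, then $q_m=V(S-e_m)$ and we are done. Otherwise put
$$\mu=\frac{e_mV(A)}{S-A}\ge q_m,\qquad \psi(s)=V(A)\frac{S-s}{S-A}-V(s).$$
The function $\psi$ is concave on $[A,S]$ and vanishes at both ends. Moreover,
$$\psi(A+e_m)=V(A)-V(A+e_m)-\mu,\qquad \psi(S-e_m)=\mu-V(S-e_m).$$
Both arguments lie in $[A+e_M,S-e_M]$, so concavity gives
$$\psi(A+e_m)\ge\frac{e_M}{E-e_M}\,\psi(S-e_m).$$

Since $b$ is a best response, $b\mu\ge(b-d)(\mu+\psi(A+e_m))$. Hence
$$(b-d)\,\psi(S-e_m)\le d\mu\,\frac{E-e_M}{e_M}.$$
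Adding $d\,\psi(S-e_m)\le d\mu$ gives $b\,\psi(S-e_m)\le d\mu E/e_M$. This says that $(b-dE/e_M)\mu\le bV(S-e_m)$, and $q_m\le\mu$ completes the proof. ∎

We can now state the main result. When $\rho>0$, define
$$\Theta=\frac{\theta Ke_1}{E_{1,\min}}.$$
This constant does not depend on the cap. It satisfies $\Theta\ge2\theta$, because $E_{1,\min}\le q_1\le Ke_1/2$.

**Theorem 1.** *Under (A1) and (A2), every run satisfies the following.*

*(a) If $\rho=0$, then $\bar c\le\theta$, whatever the cap.*

*(b) If $\rho=1$ and $c_{\max}>\Theta$, then $c_{\max}$ is each firm's only best response to any rival bids.*

*(c) If $0<\rho<1$ and $c_{\max}>\Theta$, then*
$$\bar c\ge c_{\max}-2\theta,\qquad \underline c\le\rho\,c_{\max}+2\theta,\qquad \Omega\ge(1-\rho)\,c_{\max}-2M\Theta .$$
*In particular, if $c_{\max}>2M\Theta/(1-\rho)$, there is no equilibrium and no run converges.*

*(d) In case (c), if $M=2$ or the excess occurs in a single period, then also $\underline c\ge\rho\,c_{\max}-\theta$.*

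*Thus, for fixed $\delta$, the swings are unbounded as the cap grows if and only if $0<\rho<1$.*

*Proof.* (a) Apply Lemma 4(ii) to the set of all firms. If $\bar c>\theta$, then $q_m=0$, since $E_{m,\min}=0$. A firm has then chosen $\bar c>\delta$ with zero profit, contrary to (A2).

Now let $\rho>0$ and $c_{\max}>\Theta$. By bidding the cap, firm 1 earns at least $c_{\max}E_{1,\min}>\theta Ke_1$. Since $q_1\le Ke_1/2$, each of its best responses exceeds $2\theta$. Lemma 3(iii) then bounds its throughput by $E_{1,\max}$. So each best response $c_1$ satisfies
$$c_1>2\theta,\qquad c_1\ge\rho\,c_{\max}. \tag{4}$$

(b) If $\rho=1$, then $U$ is affine on $[0,E]$ and all terms of (2) are equal. The argument for (4) then applies to every firm.

(c) By Lemma 3(ii), a firm that bids below firm 1 has utilization at least $E_{1,\min}/e_1>0$. So every best response to recurrent bids has positive throughput.

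*The highest bid.* Lemma 4(ii), applied to all firms, gives $(\bar c-\theta)q_m\le\bar c\,E_{m,\min}$. Comparison with the cap gives $c_{\max}E_{m,\min}\le\bar c\,q_m$. Therefore $(\bar c-\theta)c_{\max}\le\bar c^{\,2}$, that is,
$$\bar c\,(c_{\max}-\bar c)\le\theta c_{\max}.$$
The larger factor on the left is at least $c_{\max}/2$, so the smaller is at most $2\theta$. By (4) we have $\bar c>2\theta$, and hence $c_{\max}-\bar c\le2\theta$.

*The lowest bid.* We may assume $\underline c\ge2\tau$. By Lemma 2(ii), the same firm $m$ would obtain $E_{m,\max}>0$ by bidding $\underline c-\tau$. Using Lemma 3(iii) and (2),
$$(\underline c-\tau)E_{m,\max}\le\bar c\,q_m\le\bar c\,E_{m,\min}+\theta q_m\le(\rho\,c_{\max}+\theta)E_{m,\max}.$$
Since $\tau\le\theta$, the bound on $\underline c$ follows.

*The swings.* The intervals $[\min C_j,\max C_j]$ cover $[\underline c,\bar c]$, except for at most $M-1$ open intervals $(b,b')$. Each of these defines a lower group $G$. We claim that $b'-b\le2\Theta$. We may assume $b'-b\ge2\tau$, and we take $m\in G$ from Lemma 4.

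Suppose first that $b>2\theta$. By Lemma 2(ii), the bid $b'-\tau$ would give $m$ the throughput $U(S-e_m)-U(S)$. This bid earns at most $bq_m$, so Lemma 4(ii) yields $(b'-\tau)(b-\theta)\le b^2$. Hence
$$b'-b\le\tau+\frac{b\theta}{b-\theta}\le\tau+2\theta\le2\Theta.$$

Suppose next that $b\le2\theta$. Then $1\notin G$ by (4), and $m$ earns at most $\theta Ke_m$. The bid $b'-\delta$ is below that of firm 1, so it would earn at least $(b'-\delta)e_mE_{1,\min}/e_1$. Hence $b'\le\Theta+\delta\le2\Theta$.

The claim gives
$$\Omega\ge\bar c-\underline c-2(M-1)\Theta\ge(1-\rho)c_{\max}-2M\Theta.$$

(d) Let firm $j\ne1$ best respond to a profile of recurrent bids in which firm 1 bids $c_1$. By Lemma 3(iii), some bid in $(c_1-2M\tau,c_1)$ gives it $U(A)-U(A+e_j)$, where $A+e_j\le E-e_1$. If $M=2$, then $A=0$. If there is a single period of excess, then $U$ is affine on $[0,E-e_1]$. In both cases this throughput equals $E_{j,\max}$.

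By (2) and (4), the best response of firm $j$ therefore earns at least
$$(c_1-2M\tau)E_{j,\max}\ge\tfrac12c_1E_{j,\max}\ge\frac{e_j\,c_{\max}E_{1,\min}}{2e_1}>\tfrac12\theta Ke_j.$$
So this best response exceeds $\theta$, and its throughput is at most $E_{j,\max}$. It is therefore at least $c_1-2M\tau\ge\rho\,c_{\max}-\theta$. ∎

The theorem of [1] assumes $c_{\min}<c_{\max}E_{m,\min}/E_{m,\max}$ for both of two firms and some constant $c_{\min}$. Its proof also presupposes $\rho<1$, which part (b) shows to be necessary. It follows from part (c) with $c_{\min}=2M\Theta\rho/(1-\rho)$, since deterministic alternating responses on a finite grid must either converge or loop. Only the inequality for the larger firm is needed, and the initial bids play no role.

### D. Low Price Caps

We next ask whether a very low cap restores stability. Let $z^0$ be the optimal aggregate at zero bids, and let $H$ be its peak stored energy. Define $\rho_0$ in the same way as $\rho$, with $U^0=U_{z^0}$ in place of $U$. Then (2) holds for $U^0$ as well, and $\rho_0>0$ exactly when $H>E-e_1$.

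**Theorem 2.** *Assume (A1) and (A2), and let $c_{\max}\to0$ and $\delta/c_{\max}\to0$. The following hold uniformly over runs.*

*(a) If $H<E-e_1$, then eventually $\bar c\le\theta_0$.*

*(b) If $\rho_0=1$, then $\underline c/c_{\max}\to1$.*

*(c) If $0<\rho_0<1$, then $\bar c/c_{\max}\to1$, and*
$$\underline c\le(\rho_0+o(1))\,c_{\max},\qquad\Omega\ge(1-\rho_0-o(1))\,c_{\max}.$$
*In particular, eventually there is no equilibrium.*

*Proof.* By continuity, $z\to z^0$ and $U_z=U^0+o(1)$, uniformly over admissible bids.

(a) Eventually the peak stored energy is below $E-e_1$, so $U_z(E-e_m)=0$ for all $m$. Apply Lemma 4(i) and (A2), as in Theorem 1(a).

For the other parts, Lemma 2(i) gives total throughput $U_z(0)$. Lemma 1(i), applied to firm $m$ and to its rivals, then gives
$$U^0(E-e_m)-o(1)\le q_m\le U^0(0)-U^0(e_m)+o(1). \tag{5}$$

(b) The two bounds in (5) have the same positive limit. Comparing a best response with the cap proves the claim.

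(c) By (5), firm 1 can earn a fixed positive multiple of $c_{\max}$. Its recurrent bids are therefore at least a fixed fraction of $c_{\max}$. By Lemma 3(ii), every other firm can also earn a fixed positive multiple of $c_{\max}$ by undercutting it. So at every best response to recurrent bids, both $q_m$ and $c_m/c_{\max}$ are bounded away from zero.

For any lower group, Lemma 4(i) now gives
$$q_m\le U^0(S-e_m)-U^0(S)+o(1).$$
If the group is proper and $b'-b\ge2\delta$, the bid $b'-\delta$ yields this throughput up to $o(1)$, by Lemma 2(i). Hence $b'-b=o(c_{\max})$.

If the group contains all firms, the cap yields at least this throughput up to $o(1)$, by (5). Hence $\bar c/c_{\max}\to1$. In this case the bid $\underline c-\delta$ yields $U^0(0)-U^0(e_m)-o(1)$, so (2) gives the bound on $\underline c$. The bound on $\Omega$ follows by the covering argument of Theorem 1(c). ∎

Part (c) does not require any excess generation. The boundary case $H=E-e_1$ is not covered.

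### E. The Critical Cap for a Single Cycle

Call the net load *single-cycle* if it is nonincreasing, then nondecreasing, and then nonincreasing. For $b\ge0$, let $D(b)$ be the optimal throughput in (1) of a single unit with unlimited capacity and bid $b$. The constraint $z\ge w$ keeps the feasible set compact, so $D$ is continuous. It is nonincreasing by the argument of Lemma 3(i).

**Lemma 5.** *For a single-cycle net load, every optimal dispatch has $q_m\le e_m$. If capacity $W$ bids $b$ and capacity $A$ bids less, then the firms that bid $b$ have total throughput $\min\{W,(D(b)-A)^+\}$.*

*Proof.* By Lemma 2(i) the total throughput is $\sum_kz_k^+$. So no firm discharges in a slot in which another charges.

Suppose that a firm charges in slot $k$ and discharges in slot $k'$, in either order, and is idle in between. Slightly reducing both amounts keeps its schedule feasible. If $p_{g,k}>p_{g,k'}$, this change is also feasible in (1) and lowers the cost. Therefore
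$$p_{L,k}<p_{g,k}\le p_{g,k'}<p_{L,k'}.$$
A firm that charged again after discharging would switch direction three times. The net load would then rise, fall and rise again, which is excluded. Hence $q_m\le e_m$.

Let $F(h)$ be the least generation cost of an unlimited unit that covers $w$ with throughput at most $h$, and let $F(h)=\infty$ if this is impossible. The function $F$ is convex, and for $b>0$ the unique minimizer of $F(h)+bh$ is $D(b)$. A schedule with throughput at most $\sum_mq_m$ can be split among the firms in proportion to any numbers $q_m\in[0,e_m]$. So the optimal throughputs minimize $F(\sum_mq_m)+\sum_mc_mq_m$ over this box.

Let $x$ be the throughput at the bid $b$, and let $h$ be the total. If $x<W$, optimality forces all dearer firms to be idle and $h\ge D(b)$. Hence $x\ge D(b)-A$. If $x>0$, it forces all cheaper firms to be full and $h\le D(b)$. Hence $x\le D(b)-A$. The formula follows. ∎

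Define
$$\pi(b)=b\,\big(\min\{D(b),E\}-E+e_1\big)^+,\qquad \phi(b)=\max_{0\le t\le b}\,t\min\{e_1,D(t)\}.$$
Here $\pi(b)$ is the profit of firm 1 when it is the dearest firm, and $\phi(b)$ is its best profit as the cheapest firm with a bid of at most $b$. Both functions increase at a rate of at most $e_1$.

Let $\pi^*$ be the maximum of $\pi$ on $[0,c_{\max}]$. The *clearing price* $c^\circ$ is the largest $b\in[0,c_{\max}]$ with $D(b)\ge E$, or $0$ if there is none.

**Theorem 3.** *Under (A1) and (A2), every run for a single-cycle net load satisfies the following.*

*(a) If $\pi^*=0$, then $\bar c\le\theta_0$.*

*(b) If $\pi^*>(\theta_0+3\delta)e_1$, then some firm has swing at least $\bar c-\underline c-\delta$, and*
$$\pi^*-2\delta e_1\le\phi(\underline c)\le\pi(\bar c)+(\theta_0+\delta)e_1 .$$

*(c) Fix the cap and let $\delta\to0$. If $c^\circ$ is the only maximizer of $\pi$ on $[0,c_{\max}]$, then $\underline c$ and $\bar c$ tend to $c^\circ$. If $\pi^*>c^\circ e_1$, then $\Omega$ stays bounded away from zero, and there is no equilibrium for small $\delta$.*

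*Proof.* Apply Lemma 4(i) to all firms, and suppose that $q_m>0$. By Lemma 5, the total throughput $h$ is at most $\min\{D(\bar c),E\}$. Also $U_z(s)\le(h-s)^+$. Therefore
$$\frac{J_m}{e_m}-\theta_0\le\frac{\bar c}{e_m}\big(\min\{D(\bar c),E\}-E+e_m\big)^+\le\frac{\pi(\bar c)}{e_1}. \tag{6}$$

(a) If $\bar c>\theta_0$, then $q_m>0$ by (A2). The same estimate gives $(\bar c-\theta_0)q_m\le\pi(\bar c)=0$, which is a contradiction.

(b) Let $b^*$ maximize $\pi$, so that $D(b^*)>E-e_1$. Rounding $b^*$ down to the grid earns firm 1 at least $\pi^*-\delta e_1$. A bid $c_1$ earns it at most $\phi(c_1)$. Hence $\phi(\min C_1)\ge\pi^*-\delta e_1$.

Put $t=\min\{\min C_1,b^*\}$. By Lemma 5, any other firm is fully used at every bid below $t$, so $\underline c\ge t-\delta$. Since $\phi(b^*)\ge\pi^*$, the first inequality follows.

Firm $m$ could bid below all its rivals, and $\min\{e_m,D\}/e_m\ge\min\{e_1,D\}/e_1$. Hence
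$$J_m/e_m\ge\phi(\underline c)/e_1-\delta>\theta_0.$$
Thus $q_m>0$, and (6) gives the second inequality. It also gives $D(\bar c)>E-e_m$. Every other firm is therefore fully used at every bid below $\min C_m$, so $\underline c\ge\min C_m-\delta$. This proves the claim on the swing.

(c) In both cases $\pi^*>0$. By (b), every limit point $(\ell_-,\ell_+)$ of $(\underline c,\bar c)$ satisfies $\phi(\ell_-)=\pi(\ell_+)=\pi^*$.

In the first case $\ell_+=c^\circ$ and $c^\circ e_1=\phi(\ell_-)\le\ell_-e_1$, so $\ell_-=c^\circ$. In the second case $\ell_+>c^\circ$, so $E-e_1<D(\ell_+)<E$. Then $\phi(\ell_+)>\pi(\ell_+)=\phi(\ell_-)$, and hence $\ell_-<\ell_+$. Compactness makes the resulting bound uniform over runs. ∎

The caps with $\pi^*=c^\circ e_1$ form an initial interval, which may be empty or unbounded. Its endpoint is the *critical cap*. Above it the market is unstable on fine grids. Below it all bids approach the clearing price, unless $\pi^*>0$ is attained at a second price.

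The limiting prices in Theorem 3 are the classical Bertrand–Edgeworth bounds [5], [6], [9]. What the theorem adds is that they apply to the storage game and are attained along every run.

### F. Hardness with Two Cycles

Theorems 1 and 2 leave open the intermediate caps for a general net load. We show that no polynomial-time test for an equilibrium covers them all, unless P = NP. The construction uses price tiers with equal profits, as in [11]. NP-hardness for a different model, with differentiated products, appears in [16].

**Theorem 4.** *Let $c_g(x)=x^2/2$ and $\delta=1$, and let all data be integers. Deciding whether an equilibrium exists is NP-hard for $K=4$, under any rule for selecting among optimal dispatches. When $K$ is part of the input, it is strongly NP-hard under the pro rata rule.*

*Proof.* Take integers $r\ge2$ and $0<e_m<B$ with $E=rB$. Consider the question of whether the firms can be split into $r$ groups of capacity $B$. This is NP-hard for $r=2$ (Partition) and strongly NP-hard in general (3-Partition) [17].

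*Construction.* We choose positive integers $N_j=N_r+r-j$ and $P_j$, for $j=1,\dots,r$, such that the numbers $u_j=N_jP_j$ satisfy
$$P_j\ge4EN_j,\qquad P_{j+1}\ge P_j+2E,\qquad u_1\ge\dots\ge u_r\ge u_j-N_j. \tag{7}$$

For $r=2$, take $N_2=1$, $P_1=8E$ and $P_2=16E$, so that $u_1=u_2$. For general $r$, take $N_r=n=16E+r^3$ and $P_j=n^2-nd+d^2$, where $d=r-j$. Then $u_j=n^3+d^3$, $P_j\ge n^2/2$, $N_j\le2n$ and $P_{j+1}-P_j=n-2d+1$. So (7) holds.

Set $c_{\max}=P_r$, $p_{g,\min}=0$ and $R_j=P_j+2jB$. The net load consists of two-slot blocks, and in a block of type $j$ it rises by $R_j$. There is one block of each type $j<r$, and there are $N_r$ blocks of type $r$. All loads are at least $E$. Every load in a block exceeds every load in later blocks by more than $2E$. In the first choice $K=4$, and in the second all numbers are polynomial in $E$ and $r$.

No optimal dispatch carries energy across a block boundary. Otherwise, slightly reducing a firm's last charge before the boundary and its first discharge after it would lower the cost. So Lemma 5 applies to each block separately, with $D_j(b)=(R_j-b)^+/2$.

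Say that a bid $b$ has *class* $j$ if $R_{j-1}\le b<R_j$, where $R_0=0$. By (7), such a bid is unused in blocks of lower type and fully used in blocks of higher type. Its utilization is at most $N_j$, and is exactly $N_r$ if $j=r$. The bid $P_j$ has class $j$. From now on, profits are measured per unit of capacity. The cap always earns $u_r$.

*An equilibrium gives a partition.* Firms of class $r$ must bid the cap. Let $S_j$ be the capacity in classes up to $j$. For a nonempty class $j<r$, put
$$b_j=R_j-2S_j=P_j+2(jB-S_j).$$
This bid has class $j$, is at least $2EN_j$, and gives any member of the class utilization $N_j$. So no member bids less.

Suppose that the highest bid in the class is $b=b_j+2t$, where $0<t\le E$. By Lemma 5, some firm that bids $b$ has utilization at most $N_j-t/E$. Since $b>2EN_j$, we have $b(N_j-t/E)<b_jN_j$, and this firm would deviate. So the whole class bids $b_j$.

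If $S_j>jB$ for some $j$, take the least such $j$. Class $j$ is then nonempty and earns at most $u_j-2N_j<u_r$, which is impossible. Thus $S_j\le jB$ for all $j$, and class $r$ is nonempty.

If $S_j<jB$ for some $j<r$, let a firm of class $r$ bid $P_j+1$. The rivals at or below this bid have capacity $S_{j-1}\le(j-1)B$, while $D_j(P_j+1)=jB-\frac12$. Since $e_m\le B-1$, the firm has utilization $N_j$ and earns $u_j+N_j>u_r$. This is also impossible. Hence $S_j=jB$ for all $j$, and the classes form a partition.

*A partition gives an equilibrium.* Let group $i$ bid $P_i$, so that it earns $u_i$. Suppose that one of its firms deviates to a bid $b$ of class $j$.

- If $b<P_j$, it earns at most $u_j-N_j\le u_i$.
- If $b=P_j+2t$ with $t\ge\frac12$, its cheaper rivals have capacity at least $jB-e_m$. Its utilization is then at most $N_j-t/E$. By (7), it earns at most $u_j-2tN_j\le u_i$.
- If $b=P_j$, it earns at most $u_j$. This can exceed $u_i$ only in the second choice of parameters and with $j<i$. The pro rata rule then gives it utilization $N_j-e_m/(B+e_m)\le N_j-1/E$. So it earns at most $u_j-4N_j<u_i$.

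No deviation is profitable. ∎

The same holds with a single period of excess generation. Place a block of type $r$ last, and raise $p_{g,\min}$ to one unit above its valley. Every optimal dispatch already satisfies this constraint, so the game is unchanged.

## IV. Examples

**The case study of [1].** Two firms own $2/3$ and $1/3$ of a fleet of capacity $\kappa E_{absorb}$, for $\kappa=1.2,1.4,\dots,3$. The theorem of [1] needs both firms to be pivotal, which holds only for the two values with $\kappa<1.5$. Here
$$\rho=\frac{1-\kappa/3}{\min\{1,2\kappa/3\}}.$$
Theorem 1 therefore proves instability under high caps for all nine values with $\kappa<3$. For $\kappa=3$, it bounds the long-run bids independently of the cap.

**Two periods of excess.** Let $w=(3,-2,2,-6)$, with capacities $(2,1,1)$. The total excess is $5$, which exceeds the fleet's capacity, so the fleet must cycle twice. We have $U(s)=(3-s)^++(2-s)^+$. Only firm 1 is pivotal, and $\rho=1/4$. Under a high cap, every run has total swing at least $\frac34c_{\max}$ minus a constant.

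**A lower cap can destabilize the market.** Take three firms of capacity $2$, with $c_g(x)=x^2/2$, $\delta=1$, $p_{g,\min}=0$ and net load $(150,204,10,130)$. As in Theorem 4, the two blocks separate, with $D_1(b)=(54-b)^+/2$ and $D_2(b)=(120-b)^+/2$.

- With cap $108$, it is an equilibrium for all firms to bid the cap. A second cycle requires a bid below $54$, which earns less.
- With cap $96$, the game is that of Theorem 4 with $r=2$ and $B=3$, since the second block is fully used at every bid. No partition exists, so there is no equilibrium.
- With cap $84$, it is an equilibrium for all firms to bid $42$, which earns $84$ per unit. A bid $42+2t$ with $0<t<6$ earns at most $(42+2t)(2-t/6)<84$, and higher bids earn at most $84$.

## V. Conclusion

We studied price competition among any number of storage firms under an arbitrary net load. Swings grow with the price cap exactly when $0<\rho<1$, and above an explicit threshold the game then has no pure equilibrium. A lower cap is not a general remedy. Some markets remain unstable under very low caps, and lowering a cap can destroy an equilibrium. With one cycle the critical cap is explicit on fine grids, whereas with two cycles the existence of an equilibrium is NP-hard to decide.

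The constants $\theta$ and $\Theta$ have not been optimized. For three or more firms and several periods of excess, Theorem 1 bounds the lowest recurrent bid only from above. Sharpening these bounds, and allowing losses, power limits and network constraints, are directions for further work.
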